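# Minimality and uniqueness of quasiconjugate dual problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimization of an upper semicontinuous quasiconvex function over a convex subset of $\mathbb R^n$ has an exact dual problem in $n+1$ variables. The extra variable can be removed at the price of using three dual problems, which correspond to the $H$-, $O$- and $R$-quasiconjugates. We ask whether any other construction does better.

We answer this question for $n\ge2$ and for all *dual schemes*. These are rules that transform the objective and each constraint set separately, reverse order, satisfy weak duality, and produce a quasiconvex problem over a convex set. No linearity, continuity or bijectivity is assumed. The least number of schemes in $m$ variables that together close every duality gap is one if $m\ge n+1$, three if $m=n$, and the cardinality of the continuum if $m<n$. In every such triple, two members are restrictions of the classical dual to opposite hyperplanes, up to affine changes of variables and boundary points. For continuous objectives and $k$ compact convex constraint sets, possibly inconsistent, the least dimension of a single exact scheme is $k(n+1)$. The same method shows that, among order-reversing transforms of finite convex functions, Fenchel's duality theorem characterizes the Fenchel conjugate up to affine terms.

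**Keywords:** quasiconvex optimization, quasiconjugate function, strong duality, extra parameter, projective rigidity, Fenchel conjugate

## 1 Introduction

The Fenchel conjugate of a function of $n$ variables is again a function of $n$ variables. The general conjugates of quasiconvex analysis, such as those of Greenberg and Pierskalla [8] and Martínez-Legaz [9], have one variable more. The $H$-, $O$- and $R$-quasiconjugates [13, 10, 14] avoid this extra parameter, but each is suited to a special class of functions.

Suzuki [11] showed that, for every upper semicontinuous (usc) quasiconvex objective, at least one of the three corresponding dual problems has no duality gap. Yasunaka and Suzuki [18] and Suzuki [12] gave conditions under which a prescribed one is exact, and [12] classifies problems accordingly. These works examine three given formulas. They leave open whether a different formula could remove the extra parameter for all problems, whether two dual problems could replace the three, and whether the threefold classification is intrinsic.

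In this paper, we settle these questions for all order-reversing constructions whose dual problem is again the minimization of a quasiconvex function over a convex set (Definition 1). For $n\ge2$ we prove the following.

- For usc objectives and one convex constraint set, three duals in $n$ variables are necessary. With fewer variables, continuum many are necessary (Theorem 3).
- In every sufficient triple, two duals agree, up to affine changes of variables and boundary points, with the $H$- and $R$-type duals for some choice of origin. The origin may lie at infinity (Theorem 6).
- For continuous objectives and $k$ compact convex constraint sets, possibly inconsistent, a single exact dual needs $k(n+1)$ variables, and this number suffices (Theorem 4). Fenchel duality uses $kn$, so quasiconvexity costs one extra parameter per constraint.
- Order-reversing transforms of finite convex functions into convex functions on the same space satisfy Fenchel's duality theorem only if they are Fenchel conjugates up to affine terms (Theorem 7).

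The lower bounds do not follow from counting the usual multipliers. Theorem 5 gives a family of problems that nonlinear multipliers solve with $O(n)$ dual variables, although affine multipliers need $n(n+1)-1$.

The closest uniqueness results are the characterizations of the Legendre transform by Artstein-Avidan and Milman [2], of polarity by Böröczky and Schneider [5], and of the duality of pseudo-cones by Xu, Li and Leng [17]. They concern order-reversing bijections, involutions or lattice homomorphisms. Our maps need not be of any of these kinds, and each may be exact on only an irregular set of problems.

Our main tool, Theorem 2, is a local form of the fundamental theorem of projective geometry. Related forms are known for interval-preserving maps on convex sets [1], for order types of planar measures [6], and for extensions of point configurations [7]. We need a form that applies to an arbitrary somewhere dense set, and we prove it directly.

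Section 2 contains definitions and earlier results. Section 3 proves the rigidity theorem and counts dual problems. Section 4 gives the two classification theorems.

## 2 Preliminaries

Throughout, $n\ge2$, $\overline{\mathbb R}=[-\infty,\infty]$ and $\inf\emptyset=\infty$. We write $\mathrm{lev}(f,\diamond,\alpha)=\{x:f(x)\diamond\alpha\}$. A function is quasiconvex if all sets $\mathrm{lev}(f,\le,\alpha)$ are convex, and usc if all sets $\mathrm{lev}(f,<,\alpha)$ are open. The Fenchel conjugate is $f^*(v)=\sup_x\{\langle v,x\rangle-f(x)\}$.

A set is *somewhere dense* if its closure has an interior point, and *nowhere dense* otherwise. A finite union of nowhere dense sets is nowhere dense. We also use the following fact.

**(C)** If a convex subset of $\mathbb R^m$ contains a dense subset of an open set $U$, then it contains $U$.

Indeed, each point of $U$ lies in a simplex whose vertices belong to the dense subset.

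We consider the problem
$$(P)\quad\text{minimize } f(x)\quad\text{subject to } x\in A_1\cap\dots\cap A_k$$
in $\mathbb R^n$, with optimal value $\mathrm{val}(P)$, for two classes of data.

- In the class $\mathcal U$, which is the class of [12], $k=1$, $f:\mathbb R^n\to\overline{\mathbb R}$ is usc and quasiconvex, and $A=A_1$ is nonempty and convex.
- In the class $\mathcal K_k$, where $k\ge1$, $f$ is real-valued, continuous and quasiconvex, and each $A_j$ is nonempty, compact and convex. The intersection of the $A_j$ may be empty.

**Definition 1.** A *dual scheme of dimension $m$* for one of these classes assigns to each objective $f$ a quasiconvex function $f^\sharp:\mathbb R^m\to\overline{\mathbb R}$, and to each constraint set $A$ convex, possibly empty, sets $A^{\sharp1},\dots,A^{\sharp k}\subset\mathbb R^m$, such that:

(a) $f\le g$ implies $f^\sharp\ge g^\sharp$, and $A\subset B$ implies $A^{\sharp j}\supset B^{\sharp j}$;

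(b) $-\mathrm{val}(D)\le\mathrm{val}(P)$ for every problem of the class, where
$$(D)\quad\text{minimize } f^\sharp(y)\quad\text{subject to } y\in A_1^{\sharp1}\cap\dots\cap A_k^{\sharp k}.$$

The scheme *solves* $(P)$ if equality holds in (b). A family of schemes with dual problems $(D_i)$ is *complete* if $\mathrm{val}(P)=\sup_i(-\mathrm{val}(D_i))$ for every problem of the class.

For $k=1$ we write $A^\sharp$. The dimension of a scheme can always be increased by adding dummy variables.

For $h=(v,t)\in\mathbb R^{n+1}$, put
$$h[x]=\langle v,x\rangle-t,\qquad H(h)=\{x:h[x]\ge0\}.$$
The $Q$-conjugate [9] and the associated feasible set are
$$f^Q(h)=-\inf_{x\in H(h)}f(x),\qquad A^Q=\{h:A\subset H(h)\}.$$
We have $f^Q(h)\le-\alpha$ exactly when $h[x]<0$ for all $x\in\mathrm{lev}(f,<,\alpha)$. Hence $f^Q$ is quasiconvex, and these formulas define a scheme of dimension $n+1$, the *$Q$-dual*.

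**Theorem 1** ([11]; for attainment see [12, Section 2]). *For every problem in $\mathcal U$,*
$$\mathrm{val}(P)=\max\{-f^Q(h):h\in A^Q\}.$$

Let $\sigma\ne0$ be a linear functional on $\mathbb R^{n+1}$. For $s\in\{1,0,-1\}$, let $(D)^\sigma_s$ be the restriction of the $Q$-dual to the hyperplane $\{\sigma=s\}$. These are schemes of dimension $n$. They form a complete family for $\mathcal U$, because $f^Q$ and $A^Q$ are invariant under positive scaling of $h$.

For $\sigma(v,t)=t$ they are the problems $(D)_1,(D)_0,(D)_{-1}$ of [11, 12], which correspond to the $H$-, $O$- and $R$-quasiconjugates. In general, $\sigma(v,t)=ct-\langle v,p\rangle$. If $c\neq0$, moving the origin to $p/c$ turns $\sigma$ into a multiple of $t$. We regard the case $c=0$ as an origin at infinity.

We also need a standard form of the separation theorem.

**Lemma 1.** *Let $K_0,\dots,K_r\subset\mathbb R^m$ be nonempty closed convex sets with empty intersection, and let $K_1,\dots,K_r$ be compact. Then there are affine functions $\ell_0,\dots,\ell_r$ with $\sum_j\ell_j=0$ and $\ell_j\ge1$ on $K_j$.*

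*Proof.* The set $\{(x_1-x_0,\dots,x_r-x_0):x_j\in K_j\}$ is closed and convex and does not contain $0$. Hence there are $v_1,\dots,v_r$ such that $\sum_{j\ge1}\langle v_j,x_j-x_0\rangle\ge r+1$ for all $x_j\in K_j$. Put $\ell_j=\langle v_j,\cdot\rangle-\min_{K_j}\langle v_j,\cdot\rangle+1$ for $j\ge1$, and $\ell_0=-\sum_{j\ge1}\ell_j$. □

## 3 Rigidity and the number of dual problems

We first prove a rigidity theorem for maps on somewhere dense sets. We then determine how many dual problems, and how many dual variables, are needed.

### 3.1 Maps that preserve separation

Let $E\subset\mathbb R^d\setminus\{0\}$. We say that $\psi:E\to\mathbb R^{d'}$ *preserves separation* if the following holds. For every finite $F\subset E$ and every linear functional $u$ with no zero in $F$, there is a linear functional $w$ such that
$$\operatorname{sign}w(\psi(h))=\operatorname{sign}u(h)\qquad(h\in F).$$

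**Lemma 2.** *Let $\psi$ preserve separation.*

*(i) It maps linearly independent vectors to linearly independent vectors.*

*(ii) Let $d'=d$, let $g_1,\dots,g_{d-1}\in E$ span a hyperplane, and let $h,h'\in E$ lie outside it. Then $h,h'$ lie on the same side of this hyperplane if and only if $\psi(h),\psi(h')$ lie on the same side of the hyperplane spanned by the $\psi(g_i)$.*

*Proof.* (i) Let the $g_i\in E$ be independent, and let the numbers $a_i$ not all vanish. Choose $u$ with $u(g_i)=1$ if $a_i\ge0$ and $u(g_i)=-1$ otherwise. The corresponding $w$ is positive at $\sum a_i\psi(g_i)$, so this vector is nonzero.

(ii) By (i), we can write
$$h'=\sum c_ig_i+ch,\qquad\psi(h')=\sum a_i\psi(g_i)+a\psi(h),$$
with $a,c\ne0$. We must show that $ac>0$. Choose $u$ with $u(g_i)=\pm1$ and $ca_iu(g_i)\le0$, and with $u(h)>0$ so large that $cu(h')>0$. The corresponding $w$ satisfies
$$0<c\,w(\psi(h'))\le ac\,w(\psi(h)).$$
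Since $w(\psi(h))>0$, the claim follows. □

The next theorem requires no regularity of $E$ or $\psi$. In particular, $E$ may be in general position.

**Theorem 2.** *Let $d\ge3$, and let $E\subset\mathbb R^d\setminus\{0\}$ be such that $\{\lambda h:\lambda>0,\ h\in E\}$ is somewhere dense. If $\psi:E\to\mathbb R^d$ preserves separation, then there is an invertible linear map $L$ such that $\psi(h)$ is a positive multiple of $Lh$ for every $h\in E$.*

*Proof.* The positive multiples of $E$ are dense in some nonempty open convex cone. Choose a basis $e_1,\dots,e_d\in E$ inside this cone. By Lemma 2(i), we can choose coordinates in the two spaces so that $e_i=\psi(e_i)$ is the standard basis.

Let $E_+$ be the part of $E$ in the open positive orthant. Its positive multiples are dense in that orthant. Applying Lemma 2(ii) to the coordinate hyperplanes shows that $\psi(E_+)$ also lies in the open positive orthant.

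*Step 1: $\psi$ is a coordinatewise power on $E_+$.* For $i\ne j$, put $r_{ij}(z)=\log(z_i/z_j)$. For $h,h'\in E_+$,
$$r_{ij}(h)<r_{ij}(h')\ \Longrightarrow\ r_{ij}(\psi(h))<r_{ij}(\psi(h')).\tag{1}$$
Indeed, the first inequality says that $h'$ and $e_i$ lie strictly on the same side of the hyperplane spanned by $h$ and the $e_l$ with $l\ne i,j$. So Lemma 2 applies. Define
$$F_{ij}(s)=\sup\{r_{ij}(\psi(h)):h\in E_+,\ r_{ij}(h)<s\}.$$
By (1) and density, $F_{ij}$ is finite, strictly increasing and left continuous. Moreover,
$$F_{ij}(s)\le r_{ij}(\psi(h))\le F_{ij}(s')\quad\text{if } s\le r_{ij}(h)<s'.\tag{2}$$

Let $i,j<d$ be distinct. We have $r_{ij}+r_{jd}=r_{id}$, and the pairs $(r_{ij}(h),r_{jd}(h))$ with $h\in E_+$ are dense in $\mathbb R^2$. Passing to the limit with (2) gives
$$F_{ij}(s)+F_{jd}(s')=F_{id}(s+s')\tag{3}$$
whenever $s$, $s'$ and $s+s'$ are continuity points of the respective functions. The remaining pairs $(s,s')$ lie on countably many lines. Every pair can therefore be approached from below, in both coordinates, by pairs satisfying (3). By left continuity, (3) holds everywhere.

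Setting $s=0$ or $s'=0$ shows that $F_{ij}-F_{ij}(0)$, $F_{jd}-F_{jd}(0)$ and $F_{id}-F_{id}(0)$ are the same function. It is additive and strictly increasing, hence linear. Thus $F_{id}(s)=\gamma s+c_i$, with $\gamma>0$ independent of $i$. By (2), after rescaling the target coordinates by positive factors, $\psi(h)$ is a positive multiple of $h^\gamma=(h_1^\gamma,\dots,h_d^\gamma)$ for every $h\in E_+\cup\{e_1,\dots,e_d\}$.

*Step 2: $\gamma=1$.* Put $a=e_1+e_3$, $b=e_2+e_3$ and $c=e_1+e_2+se_3$, where $s>0$. The vectors $a,b,e_4,\dots,e_d$ span the hyperplane $\{z_3=z_1+z_2\}$ and are fixed by $z\mapsto z^\gamma$.

If $\gamma\ne1$, choose $s$ strictly between $2$ and $2^{1/\gamma}$. Then $c$ and $c^\gamma$ lie strictly on opposite sides of the hyperplane, so exactly one of them is on the side of $e_3$. This is a condition on the signs of nonzero determinants, and $z\mapsto z^\gamma$ is continuous on the closed orthant. The condition therefore persists when $a,b,c$ are replaced by nearby positive multiples of elements of $E_+$. This contradicts Lemma 2(ii).

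*Step 3: extension to $E$.* Fix $h\in E$. Let $\Omega$ be the open set of linear functionals that take both signs on the open positive orthant. The functionals whose kernel is spanned by elements of $E_+$ are dense in $\Omega$. For such a functional $u$, apply Lemma 2(ii) to $h$ and to a point $h'\in E_+$ with $u(h')>0$. Since $\psi$ preserves the rays of $E_+$, we obtain
$$u(h)\,u(\psi(h))\ge0.\tag{4}$$
By continuity, (4) holds on all of $\Omega$.

Some $u\in\Omega$ satisfies $u(h)=0$: take a nonzero functional that vanishes at $h$ and at $(1,\dots,1)$. The first factor in (4) changes sign near every such $u$, so the second factor vanishes at $u$. Thus $u(\psi(h))=0$ on a nonempty relatively open subset of $\{u:u(h)=0\}$. It follows that $\psi(h)=\lambda h$ for some $\lambda$. By (4) and Lemma 2(i), $\lambda>0$. □

### 3.2 For one constraint set

We test a scheme for $\mathcal U$ on half-spaces. Let $\mathbb S^n$ be the unit sphere of $\mathbb R^{n+1}$, and put
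$$\Sigma=\{h\in\mathbb S^n:H(h)\ne\emptyset\}=\mathbb S^n\setminus\{(0,1)\}.$$
Fix real numbers $\alpha<\beta$. For $h\in\Sigma$, let $f_h$ equal $\beta$ on $H(h)$ and $-\infty$ elsewhere. This function is usc and quasiconvex. We call $y$ a *certificate* of $h$ if
$$y\in H(h)^\sharp\quad\text{and}\quad f_h^\sharp(y)<-\alpha.$$
Let $E=E(\alpha,\beta)$ be the set of all $h\in\Sigma$ that have a certificate, and choose one certificate $\varphi(h)$ for each $h\in E$. The problem with data $(f_h,H(h))$ has value $\beta$. Hence the sets $E$ of the members of a complete family cover $\Sigma$.

**Lemma 3.** *Consider a scheme of dimension $m$ for $\mathcal U$.*

*(i) For each $x$, the set $\{x\}^\sharp$ contains $\{\varphi(h):h\in E,\ h[x]\ge0\}$ and is disjoint from $\mathrm{conv}\{\varphi(h):h\in E,\ h[x]<0\}$.*

*(ii) If $m<n$, then $E$ lies in a linear hyperplane.*

*(iii) If $m=n$ and $E$ is somewhere dense in $\mathbb S^n$, then there are a linear functional $\sigma$ and an affine bijection $\theta:\mathbb R^n\to\{\sigma=1\}$ such that $\sigma(h)>0$ and $\theta(\varphi(h))=h/\sigma(h)$ for all $h\in E$.*

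*Proof.* If $h[x]\ge0$, then $\varphi(h)\in H(h)^\sharp\subset\{x\}^\sharp$. Now let $G$ be a finite set of points $h\in E$ with $h[x]<0$. Choose an open ball $B\ni x$ that misses $H(h)$ for all $h\in G$. Let $g$ equal $\alpha$ on $B$ and $\infty$ elsewhere. Then $g$ is usc and quasiconvex, and $f_h\le g$ for $h\in G$. Hence $g^\sharp<-\alpha$ on $\varphi(G)$, and therefore on its convex hull. Weak duality for $(g,\{x\})$ gives $g^\sharp\ge-\alpha$ on $\{x\}^\sharp$. This proves (i).

We claim that $\psi(h)=(\varphi(h),1)\in\mathbb R^{m+1}$ preserves separation. Let $u$ have no zero in a finite set $F\subset E$. After a small perturbation, the coefficient of $t$ in $u(v,t)$ is nonzero. Then $u$ is a nonzero multiple of $h\mapsto h[x]$ for some $x$. By (i), the images under $\varphi$ of the positive and negative parts of $F$ have disjoint convex hulls. An affine function separates them strictly, which proves the claim.

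Now (ii) follows from Lemma 2(i). For (iii), Theorem 2 gives $(\varphi(h),1)=\lambda(h)Lh$ with $\lambda(h)>0$. Let $\sigma(h)$ be the last coordinate of $Lh$, and put $\theta(y)=L^{-1}(y,1)$. □

We can now prove our first main result.

**Theorem 3.** *Let $n\ge2$. The least cardinality of a complete family of $m$-dimensional dual schemes for $\mathcal U$ is*
$$\begin{cases}1&\text{if } m\ge n+1,\\ 3&\text{if } m=n,\\ 2^{\aleph_0}&\text{if } m<n.\end{cases}$$

*Proof.* The upper bounds follow from Theorem 1. Use, respectively, the $Q$-dual, the three schemes $(D)^\sigma_s$, and the restrictions of the $Q$-dual to single points.

Let $m<n$. The normalized vectors $(1,s,\dots,s^n)$, $s\in\mathbb R$, belong to $\Sigma$, and a linear hyperplane contains at most $n$ of them. By Lemma 3(ii), a complete family has at least $2^{\aleph_0}$ members.

Let $m=n$, and consider a complete family with at most three members. Its sets $E_i$ cover $\Sigma$. By Lemma 3(iii), each $E_i$ is nowhere dense or lies in an open hemisphere. The union of the somewhere dense $E_i$ is dense in $\mathbb S^n$, so there are at least two of them.

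On the other hand, three open hemispheres $\{\sigma_i>0\}$ always miss at least two points of $\mathbb S^n$. If the $\sigma_i$ are linearly dependent, their common kernel has dimension at least $n-1\ge1$. If they are independent, they are all negative on a nonempty open set. Thus at most three open hemispheres cannot cover $\Sigma$, and some $E_i$ is nowhere dense. The family therefore has three members, and exactly two of its sets $E_i$ are somewhere dense. □

No countable list of problems can witness the lower bound three. Each problem has a nonzero optimal $h$ in Theorem 1, since $0$ may be replaced by $(0,-1)$. For a countable list, some $\sigma$ vanishes at none of the chosen vectors. Then $(D)^\sigma_1$ and $(D)^\sigma_{-1}$ together solve the whole list.

The next two examples explain the assumptions in Definition 1.

**Example 1.** Without order reversal, one can encode the optimal values in three variables. There are only continuum many usc functions, so we can assign to them distinct points $z_f$ of the unit circle. On $\mathbb R^2\times\mathbb R$, let $f^\sharp(z,s)=-s$ if $z=z_f$, and $f^\sharp(z,s)=\infty$ otherwise. Put
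$$A^\sharp=\{(z,s):|z|<1\}\cup\bigcup_f\{(z_f,s):s\le\inf_Af\}.$$
Both $f^\sharp$ and $A^\sharp$ are convex, and $-\mathrm{val}(D)=\mathrm{val}(P)$ for every problem in $\mathcal U$.

**Example 2.** If the dual feasible set may be nonconvex, stereographic projection removes the extra parameter. For $v\in\mathbb R^n$, put $h_v=(2v,1-|v|^2)$ and $f^{\mathrm{st}}(v)=f^Q(h_v)$. Then
$$\mathrm{lev}(f^{\mathrm{st}},\le,-\alpha)=\bigcap_{f(x)<\alpha}\{v:|v+x|^2<1+|x|^2\},$$
so $f^{\mathrm{st}}$ is quasiconvex. Every proper closed half-space is of the form $H(h_v)$, and every convex set $A\ne\mathbb R^n$ lies in one. For problems in $\mathcal U$ with $A\neq\mathbb R^n$, Theorem 1 therefore gives
$$\mathrm{val}(P)=\max\{-f^{\mathrm{st}}(v):h_v\in A^Q\}.$$
The regions $|v|<1$, $|v|=1$ and $|v|>1$ correspond to the $H$-, $O$- and $R$-quasiconjugates. For $A=\{x\}$, however, the feasible set is the complement of a ball.

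### 3.3 For several constraint sets

Let $V$ be a finite-dimensional affine space of maps $u=(u_0,\dots,u_k):\mathbb R^n\to\mathbb R^{k+1}$ with $\sum_ju_j=0$. On $V$, define
$$f^\sharp(u)=-\inf\{f(x):u_0(x)\le0\},\qquad A^{\sharp j}=\{u\in V:u_j\ge0\text{ on }A\}.\tag{5}$$
The inequality $f^\sharp(u)\le-\alpha$ means that $u_0>0$ on $\mathrm{lev}(f,<,\alpha)$, so $f^\sharp$ is quasiconvex. If $x$ and $u$ are feasible, then $u_0(x)\le0$, which gives weak duality. Thus (5) is a scheme of dimension $\dim V$.

Let $\Lambda_k$ be the space of all *affine* maps $u$ with $\sum_ju_j=0$. It has dimension $k(n+1)$, and $V=\Lambda_1$ gives the $Q$-dual.

The following lemma is a special case of Wegner's restrictions on intersection patterns of convex sets [16]. We include a direct proof.

**Lemma 4.** *Let $X$ be finite, let $r\ge1$, and let $C_{x,j}\subset\mathbb R^m$ be convex for $x\in X$ and $0\le j\le r$. Assume that $\bigcap_jC_{x,j}=\emptyset$ for each $x$. Assume also that, for each $\pi:X\to\{0,\dots,r\}$, some point $y_\pi$ belongs to all $C_{x,j}$ with $j\ne\pi(x)$. Then $m\ge r|X|$.*

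*Proof.* For each $x$, apply Lemma 1 to the polytopes $\mathrm{conv}\{y_\pi:\pi(x)\ne j\}\subset C_{x,j}$. We obtain affine functions $\ell_{x,j}$ with $\sum_j\ell_{x,j}=0$ and $\ell_{x,j}(y_\pi)\ge1$ for $j\ne\pi(x)$. Together they form an affine map from $\mathbb R^m$ to $W^X$, where $W=\{w\in\mathbb R^{r+1}:\sum_j w_j=0\}$.

If $m<r|X|$, this map is not onto. Then $\sum_{x,j}a_{x,j}\ell_{x,j}$ equals a constant $b$ for some coefficients such that $j\mapsto a_{x,j}$ is nonconstant for at least one $x$. For every $\pi$,
$$b=\sum_{x,j}(a_{x,j}-a_{x,\pi(x)})\,\ell_{x,j}(y_\pi).$$
Choosing each $\pi(x)$ to minimize $a_{x,j}$ gives $b>0$. Choosing it to maximize $a_{x,j}$ gives $b<0$, a contradiction. □

**Theorem 4.** *The following statements hold for the class $\mathcal K_k$.*

*(i) There is a single scheme of dimension $m$ that solves every problem if and only if $m\ge k(n+1)$.*

*(ii) There is a complete family of two schemes of dimension $k(n+1)-1$.*

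*(iii) If a finite family of $m$-dimensional schemes is complete, then $m\ge r(n+1-r)$ for $1\le r\le\min\{k,n\}$.*

*Proof.* We begin with the upper bounds. Let $\alpha<\mathrm{val}(P)$ be real. Lemma 1 gives $u\in\Lambda_k$ with $u_0\ge1$ on $\mathrm{lev}(f,\le,\alpha)$ and $u_j\ge1$ on $A_j$. If the level set is empty, take $u=(-k,1,\dots,1)$. This $u$ is feasible in (5), and $-f^\sharp(u)\ge\alpha$. Hence $V=\Lambda_k$ solves every problem.

By adding $(\frac12,-\frac12,0,\dots,0)$ if necessary and rescaling, we can also arrange that $u_0(0)=\pm1$. These two hyperplanes of $\Lambda_k$ prove (ii).

For the lower bounds, put $g_x=|\cdot-x|$ and associate with any scheme the convex sets
$$C_0(x)=\mathrm{lev}(g_x^\sharp,<,0),\qquad C_j(x)=\{x\}^{\sharp j}\quad(1\le j\le k).$$
By weak duality, $\bigcap_{j=0}^kC_j(x)=\emptyset$.

Let $K_0,\dots,K_k$ be nonempty compact convex sets with empty intersection. The problem with objective $f=\mathrm{dist}(\cdot,K_0)$ and constraints $K_1,\dots,K_k$ has positive value. Thus some member of a complete family has a feasible $y$ with $f^\sharp(y)<0$. Since $f\le g_x$ for $x\in K_0$, order reversal gives
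$$y\in C_j(x)\quad\text{for all } 0\le j\le k\text{ and } x\in K_j.\tag{6}$$

For (i), let $X$ consist of $n+1$ affinely independent points. Given $\pi:X\to\{0,\dots,k\}$, put $K_j=\mathrm{conv}\{x\in X:\pi(x)\ne j\}$. These faces of a simplex have no common point. If one of them is empty, replace it by a point outside the simplex. Now (6) and Lemma 4 give $m\ge k(n+1)$.

For (iii), let $\Lambda_r^\circ$ be the open set of those $u\in\Lambda_r$ for which $u_1,\dots,u_r$ have linearly independent gradients. For such a $u$ and a large integer $\nu$, put
$$K_j=\{x:|x|\le\nu,\ u_j(x)\ge1/\nu\}\quad(j\le r),\qquad K_j=\{x:|x|\le\nu\}\quad(j>r).$$
These sets are nonempty and have empty intersection. Some member of the finite family satisfies (6) for infinitely many $\nu$, and we assign $u$ to that member. For at least one member, the set $Z$ of assigned maps is dense in a neighborhood of some $\bar u\in\Lambda_r^\circ$.

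The zero set of $\bar u$ is an affine subspace of dimension $n-r$. Let $X$ consist of $n+1-r$ affinely independent points in it. Evaluation on $X$ maps $\Lambda_r$ linearly onto $W^X$ and sends $\bar u$ to $0$. Hence, for each $\pi:X\to\{0,\dots,r\}$, some $u\in Z$ satisfies $u_j(x)>0$ for all $x\in X$ and $j\ne\pi(x)$. Taking $\nu$ large in (6), we can apply Lemma 4 to the sets $C_{x,j}=C_j(x)\cap\bigcap_{l>r}C_l(x)$. This gives $m\ge r(n+1-r)$. □

For $k=1$, Theorem 4 gives a full answer for continuous objectives and compact sets. One scheme suffices if $m\ge n+1$, exactly two are needed if $m=n$, and no finite number suffices if $m<n$.

We next show that general schemes can be much more economical than affine multipliers on a restricted family of problems. Nonlinear multipliers are classical; see [15]. Ours use a consequence of Assouad's embedding theorem [3]: there are $p\in\mathbb N$, $C\ge1$ and $a:\mathbb R\to\mathbb R^p$ such that
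$$|s-s'|\le|a(s)-a(s')|^2\le C|s-s'|\qquad(s,s'\in\mathbb R).\tag{7}$$
The idea of combining several sign conditions through an approximation of the absolute value is related to the method of [4].

**Theorem 5.** *Let $k=n$, and let $e_0,\dots,e_n$ span $\mathbb R^n$ and have sum $0$. For $\eta>0$, let $\mathcal N_\eta$ consist of the problems in $\mathcal K_n$ that have a feasible point $z$ and vectors $v_j$ with $|v_j-e_j|\le\eta$ such that*
$$\langle v_0,x-z\rangle>0\ \text{ on }\mathrm{lev}(f,<,f(z)),\qquad\langle v_j,x-z\rangle\ge0\ \text{ on }A_j\quad(1\le j\le n).$$
*For some $\eta>0$, a scheme of dimension at most $(2p+1)n$ solves every problem in $\mathcal N_\eta$ with dual attainment, where $p$ is the absolute constant in (7). In contrast, a scheme (5) with $V\subset\Lambda_n$ that has this property for some $\eta>0$ has dimension at least $n(n+1)-1$.*

*Proof.* Put $w_i=\langle e_i,x-z\rangle$ and $\rho_i=|a(\langle e_i,x\rangle)-a(\langle e_i,z\rangle)|^2$, and define
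$$u^z_j(x)=w_j+\frac1{nC}\Big(\sum_{i\ne j}\rho_i-n\rho_j\Big).$$
Then $\sum_ju_j^z=0$. Expanding the squares shows that $z$ affects only the constant terms, whose sum is zero, and the coefficients of the $(n+1)p$ coordinates of the functions $a(\langle e_i,x\rangle)$ in the $\rho_i$. Hence the affine hull $V$ of all $u^z$ has dimension at most $n+(n+1)p\le(2p+1)n$.

Any $n$ of the $e_i$ form a basis. By (7), there is therefore $\delta>0$ such that
$$u_j^z(x)\ge w_j-|w_j|+\frac1{nC}\sum_{i\ne j}|w_i|\ge w_j-|w_j|+\delta|x-z|.$$
Take $\eta=\delta/3$. If $\langle v_j,x-z\rangle\ge0$, then $w_j\ge-\eta|x-z|$, and so $u_j^z(x)\ge\eta|x-z|$. Thus $u^z$ is feasible in (5), and $-f^\sharp(u^z)\ge f(z)\ge\mathrm{val}(P)$. By weak duality, $u^z$ is optimal and there is no gap.

For the second assertion, take any $z$ and any $v_j$ sufficiently close to $e_j$ with $\sum_jv_j=0$. Consider the problem in $\mathcal N_\eta$ given by
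$$f=-\langle v_0,\cdot\rangle,\qquad A_j=\{x:|x-z|\le1,\ \langle v_j,x-z\rangle\ge0\}.$$
Its value is $f(z)$. A feasible $u\in\Lambda_n$ attaining this value has $u_0>0$ on $\{\langle v_0,x-z\rangle>0\}$ and $u_j\ge0$ on $A_j$. All $u_j(z)$ are then nonnegative, hence zero. It follows that $u_j=c_j\langle v_j,\cdot-z\rangle$ with $c_0>0$, and $\sum_j u_j=0$ forces all $c_j$ to be equal. Thus $V$ contains a positive multiple of every element of a nonempty open subset of $\Lambda_n$. Its linear span is $\Lambda_n$, so $\dim V\ge n(n+1)-1$. □

## 4 Classifications of dual problems

In this section, we use Theorem 2 to identify the duals themselves.

### 4.1 Complete families of three schemes

For $C,K\subset\mathbb R^n$, write $C\simeq K$ if $\mathrm{int}\,K\subset C\subset K$. We say that an $n$-dimensional scheme for $\mathcal U$ is *of type* $(D)^\sigma_s$ if there is an affine bijection $\theta:\mathbb R^n\to\{\sigma=s\}$ such that
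$$A^\sharp\simeq\theta^{-1}(A^Q),\qquad\mathrm{lev}(f^\sharp,\le,\gamma)\simeq\mathrm{lev}(f^Q\circ\theta,\le,\gamma)$$
for all data $f,A$ and all $\gamma\in\mathbb R$. Such a scheme differs from $(D)^\sigma_s$ only by the omission of boundary points, and it never gives a better bound.

**Theorem 6.** *Let $n\ge2$, and let three schemes of dimension $n$ form a complete family for $\mathcal U$. Then there is a linear functional $\sigma\ne0$ such that one of them is of type $(D)^\sigma_1$ and another is of type $(D)^\sigma_{-1}$. The third solves every problem that neither $(D)^\sigma_1$ nor $(D)^\sigma_{-1}$ solves.*

*Proof.* First take $(\alpha,\beta)=(0,1)$. By the proof of Theorem 3, we can number the schemes so that $E_1$ and $E_2$ are somewhere dense and $E_3$ is nowhere dense. The two hemispheres given by Lemma 3(iii) have dense union, so they are opposite. Write them as $\{\sigma>0\}$ and $\{\sigma<0\}$. After a positive rescaling, the corresponding affine maps $\theta_1,\theta_2$ have ranges $\{\sigma=1\}$ and $\{\sigma=-1\}$.

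Each step below applies to both schemes. We write it for the first, with $\theta=\theta_1$. Since $E_1$ is dense in its hemisphere, $Y=\varphi(E_1)$ is dense in $\mathbb R^n$.

*Step 1: feasible sets.* Lemma 3(i) and (C) give
$$\{y:\theta(y)[x]>0\}\subset\{x\}^\sharp\subset\{y:\theta(y)[x]\ge0\}\tag{8}$$
for every $x$. Hence $A^\sharp\subset\bigcap_{x\in A}\{x\}^\sharp\subset\theta^{-1}(A^Q)$. Conversely, if $y\in Y\cap\theta^{-1}(A^Q)$, then $y\in H(\theta(y))^\sharp\subset A^\sharp$. By (C), $A^\sharp\simeq\theta^{-1}(A^Q)$.

*Step 2: $f^\sharp\ge f^Q\circ\theta$.* By (8) and weak duality for $(f,\{x\})$, we have $f(x)\ge-f^\sharp(y)$ whenever $\theta(y)[x]>0$. Since $\theta(y)\ne0$, such points $x$ are dense in $H(\theta(y))$. By upper semicontinuity, the inequality holds on all of $H(\theta(y))$.

*Step 3: certificates at every level.* Let $\alpha<\beta$ now be arbitrary, and let $y$ be a certificate of $h$ for the first scheme. Step 1 gives $H(h)\subset H(\theta(y))$. Step 2 gives $f_h^Q(\theta(y))<-\alpha$, which forces $H(\theta(y))\subset H(h)$. Thus $\theta(y)$ is a positive multiple of $h$.

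It follows that $E_1(\alpha,\beta)\subset\{\sigma>0\}$, and likewise $E_2(\alpha,\beta)\subset\{\sigma<0\}$. Hence $E_3(\alpha,\beta)$ contains $\Sigma\cap\{\sigma=0\}$, which contains an antipodal pair. By Lemma 3(iii), $E_3(\alpha,\beta)$ is nowhere dense. Therefore the points $y$ that are certificates of $h=\theta(y)/|\theta(y)|$ for the first scheme are dense in $\mathbb R^n$.

*Step 4: level sets.* If such a point satisfies $f^Q(\theta(y))\le-\beta$, then $f\ge f_h$, and so $f^\sharp(y)\le f_h^\sharp(y)<-\alpha$. By (C),
$$\mathrm{int}\,\mathrm{lev}(f^Q\circ\theta,\le,-\beta)\subset\mathrm{lev}(f^\sharp,<,-\alpha).$$
Letting $\alpha\uparrow\beta$ and using Step 2, we obtain the required relation between level sets.

The last assertion follows from completeness, since the first two schemes never improve on $(D)^\sigma_{\pm1}$. □

### 4.2 Fenchel duality

For convex functions, the validity of the duality theorem determines the conjugate. The assumption of bijectivity in [2] is replaced here by the duality formula.

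**Theorem 7.** *Let $T_1,T_2$ be order-reversing maps that assign to each real-valued convex function on $\mathbb R^n$ a convex function from $\mathbb R^n$ to $(-\infty,\infty]$. The following statements are equivalent.*

*(i) For all real-valued convex functions $f$ and $g$,*
$$\inf_x\{f(x)+g(x)\}=\max_y\{-T_1f(y)-T_2g(y)\}.$$

*(ii) There are an affine bijection $B$ of $\mathbb R^n$ and a real-valued affine function $c$ such that, for all $f$, $g$ and $y$,*
$$T_1f(y)=f^*(By)+c(y),\qquad T_2g(y)=g^*(-By)-c(y).$$

*Proof.* That (ii) implies (i) is Fenchel's duality theorem. Assume (i), and consider the convex sets
$$M_f=\{(y,s):T_1f(y)\le s\},\qquad N_g=\{(y,s):s\le-T_2g(y)\}.$$
By (i),
$$\inf(f+g)<0\ \Longrightarrow\ M_f\cap N_g=\emptyset.\tag{9}$$
For $h\in\mathbb R^{n+1}$, apply (i) to the affine functions $h[\cdot]$ and $-h[\cdot]$. We obtain a point $\varphi(h)\in M_{h[\cdot]}\cap N_{-h[\cdot]}$. By order reversal,
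$$f\ge h[\cdot]\ \Longrightarrow\ \varphi(h)\in M_f,\qquad g\ge-h[\cdot]\ \Longrightarrow\ \varphi(h)\in N_g.\tag{10}$$
Both converses hold as well. If $f\not\ge h[\cdot]$, then (9) with $g=-h[\cdot]$ shows that $\varphi(h)\notin M_f$. The other case is symmetric.

We claim that $(h,1)\mapsto(\varphi(h),1)$ preserves separation. Suppose that a hyperplane strictly separates two nonempty finite sets in $\mathbb R^{n+1}$. After a small perturbation, it has the form $\{h:h[x]=\rho\}$. Name the sets $F_-$ and $F_+$ so that $h[x]<\rho$ on $F_-$. Put
$$f=\max_{h\in F_-}h[\cdot],\qquad g=\max_{h\in F_+}(-h[\cdot]).$$
Then $f(x)+g(x)<0$. By (9) and (10), the sets $\varphi(F_-)$ and $\varphi(F_+)$ have disjoint convex hulls. If one of the sets is empty, a constant function separates the images. This proves the claim.

By Theorem 2, $(\varphi(h),1)$ is a positive multiple of $L(h,1)$ for an invertible $L$. The last coordinate of $L(h,1)$ is an affine function that is positive on all of $\mathbb R^{n+1}$, so it is constant. Hence $\varphi$ is an affine bijection. By (10) and its converses,
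$$M_f=\varphi(\{(v,t):f^*(v)\le t\}),\qquad N_g=\varphi(\{(v,t):t\le-g^*(-v)\}).$$

For $f=0$, the epigraph $M_f$ is the image of the ray $\{0\}\times[0,\infty)$. This image must be a vertical ray pointing upward. Therefore
$$\varphi(v,t)=(B^{-1}v,\ \kappa t+c(B^{-1}v))$$
with an affine bijection $B$, an affine function $c$, and $\kappa>0$. It follows that $T_1f(y)=\kappa f^*(By)+c(y)$ and $T_2g(y)=\kappa g^*(-By)-c(y)$. Taking $f=1$ and $g=0$ in (i) gives $\kappa=1$. □

## 5 Conclusion

Among order-reversing schemes with quasiconvex dual objectives and convex dual feasible sets, the extra parameter of quasiconjugate duality is unavoidable. For usc objectives, one constraint set and $n\ge2$, removing it requires exactly three dual problems. Two of the three are determined by one linear functional, up to affine changes of variables and boundary points. In this sense, the threefold classification of [12] does not depend on the particular formulas used there.

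We have not classified the third member of a complete triple. For $k\ge2$ constraints, we have found the least dimension of a single exact scheme for $\mathcal K_k$. The least dimension that admits a finite complete family remains open between the bounds in Theorem 4(ii) and (iii).
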